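# When Retrieval Provably Helps: Sharp Guarantees on the Conformal Generation Risk of Retrieval-Augmented Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented generation (RAG) is meant to make language models more reliable. The main theorem of C-RAG (Kang et al., 2024) asserts that it lowers a certified risk bound, the *conformal generation risk*. The failure probability in that theorem is never below $25/(16N_{\rm rag})$, where $N_{\rm rag}$ is the number of retrieved examples. We determine *1) how good the retriever and the transformer must be, 2) how fast the failure probability can decay, and 3) how much distribution shift the benefit survives.*

In the same one-layer softmax model, one explicit quantity $\Delta$ governs all three. When it is positive, the failure probability is exponentially small in the calibration size and in the size of the candidate pool from which examples are drawn, even if only one example is drawn. Lower bounds show that, for large pools, the threshold $\Delta=0$ and the calibration exponent are asymptotically exact. For ordinary nearest-neighbor retrieval, we replace the $1/N_{\rm rag}$ term by an exponentially small one, under a condition on the retriever whose order is necessary. Some such condition is unavoidable: the earlier theorem has incompatible hypotheses, and is false once the incompatible one is removed.

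## 1 Introduction

A RAG model looks up examples in an external knowledge base and places them in the prompt (Lewis et al., 2020). These examples can repair a wrong answer, and they can spoil a correct one. A guarantee that retrieval helps has to account for both effects.

Kang et al. (2024) proposed comparing the conformal generation risks $\hat\alpha_{\rm rag}$ and $\hat\alpha$ of a model with and without retrieval. Their Theorem 1 asserts that $\mathbb P[\hat\alpha_{\rm rag}<\hat\alpha]\ge 1-p_t-p_r$, in terms of the score variance of the retriever and the attention weights and margins of the transformer. However much data is available, $p_r\ge 25/(16N_{\rm rag})$, and no converse is given. This leaves the following questions.

*For which values of these quality measures must retrieval help? Can the failure probability vanish while the prompt stays short? What is its best possible rate?*

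We study a protocol that draws $k=N_{\rm rag}$ examples at random from the $K$ highest-scoring entries of the knowledge base. The case $K=k$ is nearest-neighbor retrieval. We prove the following.

(a) For all $k\le K$, the failure probability is at most $(1-\underline\Delta_+^2)^{N_{\rm cal}}+2e^{-K\epsilon^2/12}$. Here $\epsilon$ is a free parameter and $\underline\Delta$ is determined by $\epsilon$ and the quality measures (Thm. 1). Cor. 1 gives a closed form, and Thm. 2 treats nearest-neighbor retrieval with short prompts.

(b) For $k=o(\sqrt K)$, the threshold and the exponent in $N_{\rm cal}$ are asymptotically exact. The decay in $K$ cannot be faster than exponential (Thm. 3). For long prompts and equally frequent answers, no score-based retrieval rule tolerates more than three times as much retriever noise (Prop. 3).

(c) The same quantity gives a Hellinger radius within which RAG has lower true risk under every shifted distribution (Thm. 4).

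Our conditions differ from those of the earlier theorem, and Prop. 4 shows that they must.

## 2 Related work

**Theory of retrieval-augmented generation.** The closest work is Kang et al. (2024), from which we take the model, the quality measures and the question. Basu et al. (2024) bound the excess risk of jointly trained retrievers and predictors. Guo et al. (2025) obtain a bias–variance trade-off for linear attention on Gaussian regression. Biau and Boyer (2026) analyze a gate between a language model and a nearest-neighbor predictor. Xiang et al. (2024) and Tan et al. (2026) certify robustness to corrupted passages, and the latter also sample subsets of a retrieved list. We know of no earlier converse, or exponential failure bound, for the comparison of conformal generation risks.

**Risk certification and nearest neighbors.** The certificate is that of Bates et al. (2021). Weber et al. (2022) and Cauchois et al. (2024) give certificates over divergence balls. From Chaudhuri and Dasgupta (2014) we borrow random tie-breaking, and the use of Markov's inequality to pass from one query to most queries. Prop. 2 applies a one-sided Chebyshev inequality on both sides of a threshold, as in Lanckriet et al. (2002). Prop. 1 is a case of Chernoff's (1952) method. Two of our counterexamples use hubs, which are entries close to many queries (Radovanović et al., 2010).

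## 3 Preliminaries

Write $n=N_{\rm cal}$ for the calibration size, $N=N_{\rm ext}$ for the size of the knowledge base, and $a_+=\max\{a,0\}$. We use the 0–1 risk, as does the proof of the earlier theorem.

Fix $\delta\in(0,1)$, and let $h$ be the binary relative entropy. If a model makes $j<n$ calibration errors, its conformal generation risk is the smaller of

- the root $a\in(j/n,1)$ of $n\,h(j/n,a)=\ln(1/\delta)$, and
- the root $a\in(0,1)$ of $e\,\mathbb P[{\rm Bin}(n,a)\le j]=\delta$.

For $j=n$ it equals 1. It bounds the population risk with probability at least $1-\delta$ (Bates et al., 2021), and it is strictly increasing in $j$.

We use four standard inequalities.

- **Cantelli.** $\mathbb P[Z\le \mathbb EZ-t]\le \mathbb V Z/(\mathbb V Z+t^2)$ for $t>0$.
- **Hoeffding (1963).** Take $k$ variables in an interval of length 2, either independent or sampled without replacement from a list. Their average deviates from its mean by at least $t$ in a given direction with probability at most $e^{-kt^2/2}$.
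- **Chernoff.** A binomial variable $J$ with mean $\mu$ satisfies $\mathbb P[|J-\mu|\ge t\mu]\le2e^{-\mu t^2/3}$ for $0<t\le1$, and $\mathbb P[J\le\mu/2]\le e^{-\mu/8}$.
- **Dvoretzky–Kiefer–Wolfowitz (Massart, 1990).** The empirical CDF of $K$ i.i.d. variables is at uniform distance more than $t$ from their CDF with probability at most $2e^{-2Kt^2}$.

## 4 Conformal generation risks of RAG models

### 4.1 Problem setup

Each example is one token of a finite vocabulary $\mathcal V$, and $g(u)$ is the correct answer for token $u$. Calibration queries are i.i.d. from $\mathcal D$. Independently, the knowledge base consists of $N$ i.i.d. entries from $\mathcal D_{\rm ext}$. All queries share this knowledge base. Throughout, $X\sim\mathcal D$ and $U\sim\mathcal D_{\rm ext}$.

A token $u$ is *positive* for $x$ if $g(u)=g(x)$, and *negative* otherwise. Let $r_c=\mathbb P[g(U)=c]$ and $r(x)=r_{g(x)}$. We assume $0<r(x)<1$ on the support of $\mathcal D$, and write $r_{\min}$ and $r_{\max}$ for its extreme values there.

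### 4.2 Pooled retrieval protocol

Fix $1\le k\le K\le N$. For a query $x$, rank the entries by decreasing similarity score $s(x,\cdot)$. Ties are broken by i.i.d. uniform keys stored with the entries. The first $K$ entries form the *pool*. The prompt receives a uniformly random $k$-subset of the pool, drawn afresh for each query.

### 4.3 Comparing two conformal generation risks

Let $W$ be the event that the model without retrieval errs on $X$. For a random variable $f\in[0,1]$ defined jointly with $X$, put
$$G(f)=\mathbb E[(1-f)\mathbf 1_W],\qquad L(f)=\mathbb E[f\mathbf 1_{W^c}],\qquad \Delta(f)=\sqrt{G(f)}-\sqrt{L(f)} .$$
Let $f_{\rm rag}(x)$ be the probability that RAG errs on $x$, given the knowledge base. For $f=f_{\rm rag}(X)$, the numbers $G$ and $L$ are the probabilities of a repaired and a spoiled answer. We call $\Delta_{\rm rag}=\Delta(f_{\rm rag}(X))$ the *advantage* of RAG.

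**Proposition 1 (the advantage determines the comparison).** Conditionally on the knowledge base, with $\Delta=\Delta_{\rm rag}$,
$$\frac{(1-\Delta_+^2)^{n+1}}{9n}\le \mathbb P[\hat\alpha_{\rm rag}\ge\hat\alpha]\le(1-\Delta_+^2)^n .$$
If $\Delta<0$, then $\mathbb P[\hat\alpha_{\rm rag}\le\hat\alpha]\le(1-\Delta^2)^n$.

All proofs are in Apps. B–D.

## 5 Theoretical analysis

### 5.1 Analysis setup

For the one-layer transformer of Kang et al. (2024), set
$$z(u)=W_PW_VW_Eu,\qquad w(x,u)=\exp\{(W_KW_Eu)^\top W_QW_Ex\}.$$
Without retrieval, the logits are $z(x)$. With retrieved tokens $u_1,\dots,u_k$ and $u_0=x$, they are
$$z(x)+\frac{\sum_{i=0}^k w(x,u_i)z(u_i)}{\sum_{i=0}^k w(x,u_i)} .\tag{1}$$
Taking $W_E=W_K=W_V=I$ shows that all functions $z$ and $w>0$ can occur. An output is correct when $g(x)$ has the unique largest logit.

A common increasing affine map changes no prediction, so we normalize all entries of $z$ to lie in $[0,1]$. The negative margin of a token is
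$$M(u)=\max_{c\ne g(u)}z_c(u)-z_{g(u)}(u)\in[-1,1].$$
Thus $W=\{M(X)\ge0\}$. Let $\Phi_M$ be the CDF of $M(X)$.

### 5.2 Retrieval quality analysis

**Definition 1 ($V$-retrieval model).** Given $X$, draw $U^+$ and $U^-$ independently from $\mathcal D_{\rm ext}$, conditioned to be positive and negative respectively. Let $S=s(X,U^+)-s(X,U^-)$. For $V>0$, a $V$-retrieval model satisfies $\mathbb ES>0$ and $\mathbb VS\le V^2(\mathbb ES)^2$. We write $\nu=V^2/(1+V^2)$.

*Remark.* (R1) Minimizing a quadratic shows that the definition is equivalent to
$$\mathbb E(1-aS)^2\le\nu\quad\text{for some }a>0.\tag{2}$$
(R2) $V$ is the quantity $V_{\rm rag}$ in the proofs of Kang et al. They also write it with $-\ln(e^{L_\tau}-1)$ in place of $\mathbb ES$, where $L_\tau=\mathbb E\ln(1+e^{-S})$. By Jensen's inequality, that version implies ours. The two agree in the limit where the scores are scaled to zero, and scaling does not affect retrieval.

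Fix $b\in(0,1]$. The *population pool* $B_x$ is the top segment, of probability exactly $b$, in the ranking of all token–key pairs. Let $\eta_x$ be the fraction of positives that it misses.

If positives have share $r$ and a fraction $\eta$ of them is missed, then the mass of negatives in the segment, and the fraction of all negatives it contains, are
$$\lambda=b-r(1-\eta),\qquad \beta=\frac{\lambda}{1-r}.$$
Call $\eta\in[0,1]$ *admissible* if $\beta\in[0,1]$. Its *cost* is
$$\kappa(r,\eta)=\frac{\eta\beta}{\eta+\beta-\eta\beta},\qquad\text{with } 0/0=0 .$$

**Proposition 2 (a budget for retrieval errors).** Every $V$-retrieval model satisfies $\mathbb E\,\kappa(r(X),\eta_X)\le\nu$. Moreover, $\lambda\le\kappa(r,\eta)$ for every admissible $\eta$ when $b\le r$.

*Remark.* For $b\le r_{\min}$, negatives therefore make up at most a fraction $\nu/b$ of the population pool on average. The proof of Thm. 3 realizes any allocation of cost with mean below $\nu$, so the budget loses no information.

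### 5.3 RAG lowers the conformal generation risk with exponentially high probability

**Definition 2 ($(d,\Psi)$-transformer).** Let $d\in(0,1]$, and let $\Psi$ be the CDF of a finitely supported law on $[-1,1]$. We require:

(a) $w(x,u^+)\ge d\,w(x,u)$ for every query $x$, every token $u$, and every token $u^+$ positive for $x$;

(b) $\mathbb P[M(U)\le t\mid g(U)=c]\ge\Psi(t)$ for all $t$ and all $c$ with $r_c>0$.

*Remark.* (R1) Every transformer satisfies the definition for some $(d,\Psi)$.

(R2) Kang et al. require that each positive token receive attention at least $d^+$. Applied to a prompt with one copy of $u^+$ and $k-1\ge1$ copies of $u$, this gives (a) with $d=(k-1)d^+$.

(R3) Their proof treats retrieved positives as having the margins of queries, which corresponds to $\Psi=\Phi_M$. We allow the two laws to differ.

We now describe the worst pool with a given miss rate. Let $b=K/N$ and $\varphi(a)=\min\{a,da\}$. Let $\Psi^{-1}(t)=\min\{u:\Psi(u)\ge t\}$ for $0<t\le1$, and $\Psi^{-1}(t)=1$ for $t>1$. Put
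$$m_\eta(t)=\Psi^{-1}(\eta+bt/r)\ \text{ for }t>0,\qquad m_\eta(t)=-1\ \text{ for }t\le0 .$$
For real $\epsilon$ and a uniformly random $k$-subset $I$ of $\{1,\dots,K\}$, define
$$f_\epsilon(v,r,\eta)=\mathbb P_I\Big[\varphi(-2v)+\sum_{j\in I}\varphi\big(-v-m_\eta(j/K+\epsilon)\big)\le0\Big].$$
The *worst-case advantage* is
$$\Delta_\epsilon=\inf\Big\{\Delta\big(f_\epsilon(M(X),r(X),\eta)\big):\ \mathbb E\,\kappa(r(X),\eta)\le\nu\Big\}.\tag{3}$$
The infimum is over admissible random variables $\eta$ that take finitely many values and are defined jointly with $X$. It depends only on $\epsilon,k,K,N,V,d,\Psi$ and the law of $(M(X),r(X))$.

**Theorem 1 (exponential guarantee for RAG).** Consider a $V$-retrieval model, a $(d,\Psi)$-transformer and any $1\le k\le K\le N$. For $\epsilon\in(0,1]$, set
$$p_r=2e^{-K\epsilon^2/12},\qquad \underline\Delta=\Delta_\epsilon-\sqrt{2p_r},\qquad p_t=(1-\underline\Delta_+^2)^n .$$
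Then $\Delta_{\rm rag}\ge\underline\Delta$ with probability at least $1-p_r$, and
$$\mathbb P[\hat\alpha_{\rm rag}<\hat\alpha]\ge1-p_t-p_r .$$

*Remark.* (R1) The term $p_r$ does not involve $k$. For $K$ proportional to $N$, it is exponentially small in the size of the knowledge base at a fixed prompt length.

(R2) We assume no independence between retrieved examples, or between the pools of different queries.

For a closed form, suppose $b\le r_{\min}$ and define
$$T(v)=\int_0^1\varphi\Big(-v-\Psi^{-1}\big(1-b(1-t)/r_{\max}\big)\Big)dt,\qquad \Gamma=\mathbb E\big[T(M(X))_+\mathbf 1_W\big].$$

**Corollary 1 (explicit condition).** In Thm. 1, suppose that $K\le r_{\min}N$, that $\chi:=\Gamma-2\nu N/K>0$, and that $k\ge1536\,\chi^{-2}\ln(16/\chi)$. Then
$$\mathbb P[\hat\alpha_{\rm rag}<\hat\alpha]\ge1-e^{-n\chi^2/20}-2e^{-K\chi^2/768}.$$

*Remark.* Take $r(X)\equiv r$, $K=rN$, $d=1$ and $\Psi=\Phi_M$. Then $T(v)=\mu-v$, where $\mu=\int_{-1}^1\Phi_M(u)\,du-1$ is the prediction quality used by Kang et al. The condition $\chi>0$ becomes
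$$\frac{V^2}{1+V^2}<\frac r2\,\mathbb E\big[(\mu-M(X))_+\mathbf 1_W\big].$$

For $K=k$, Thm. 1 is informative only for long prompts. The next result covers short ones. Its hypothesis on the generator is the property on which the earlier proof relies, there with $\ell$ about $k/2$.

**Theorem 2 (nearest-neighbor retrieval).** Consider a $V$-retrieval model with $K=k\le r_{\min}N/2$. Let $t>0$ and $1\le\ell\le k$. Suppose that every query with $M(x)<t$ is answered correctly whenever fewer than $\ell$ retrieved examples are negative. Put $G_0=\mathbb P[0\le M(X)<t]$. For every $\tau>0$, the conclusions of Thm. 1 hold with
$$\underline\Delta=\sqrt{G_0}-2\sqrt\tau,\qquad p_t=(1-\underline\Delta_+^2)^n,\qquad p_r=\frac1\tau\left(\frac{(\nu N/\tau)^\ell}{\ell!}+e^{-r_{\min}N/8}\right).$$

*Remark.* (R1) The proof does not use (1), so it applies to generators of any depth. For the model (1), Lem. 2 in App. C shows that the hypothesis holds if, for some $\mu$, we have $\Psi(-\mu)=1$ and $(k-\ell+1)d(\mu-t)\ge(\ell-1)(1+t)+2t$.

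(R2) If $\nu N\le\tau\ell/e^2$, the first term in the parentheses is at most $e^{-\ell}$. By Thm. 3(c), a condition $\nu N=O(k)$ is necessary.

(R3) As $\tau\to0$, $p_t$ tends to $(1-G_0)^n$. This is smaller than the Hoeffding form $e^{-2nG_0^2}$ of the earlier theorem, and for small gains its exponent is linear in $G_0$.

### 5.4 The guarantee is sharp

Fix $n,k,K,N,V,d,\Psi$, the shares $r_c$, and a finitely supported law of $(M(X),g(X))$. An *instance* is a choice of vocabulary, distributions, retriever and transformer with these parameters.

**Theorem 3 (matching lower bounds).** Suppose that some answer, labeled 0, occurs for no query and has share $r_0\ge K/N$. Let $\epsilon$ and $p_r$ be as in Thm. 1, and put $\overline\Delta=\min\{1,\Delta_{-\epsilon}+2\sqrt{p_r}\}$.

(a) On some instance, $\Delta_{\rm rag}\le\overline\Delta$ with probability at least $1-p_r$, and
$$\mathbb P[\hat\alpha_{\rm rag}\ge\hat\alpha]\ge\frac{1-p_r}{9n}\,(1-\overline\Delta_+^2)^{n+1}.$$
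If $\overline\Delta<0$, this instance has $\mathbb P[\hat\alpha_{\rm rag}>\hat\alpha]\ge1-p_r-(1-\overline\Delta^2)^n$.

(b) If $K\epsilon$ is an integer, then $|\Delta_{\pm\epsilon}-\Delta_0|\le\sqrt{2k\epsilon}$.

(c) On some instance, $\mathbb P[\hat\alpha_{\rm rag}\ge\hat\alpha]\ge\mathbb P[{\rm Bin}(N,\nu r_0/4)\ge K]\ge(\nu r_0/4)^K$.

*Remark.* (R1) If $k=o(\sqrt K)$, choose $K^{-1/2}\ll\epsilon\ll1/k$. Then $\underline\Delta$ and $\overline\Delta$ both equal $\Delta_0+o(1)$. Let also $n\to\infty$.

- If $\Delta_0$ stays above a positive constant, RAG lowers the certificate on every instance with probability tending to one.
- If $\Delta_0$ stays below a negative constant, RAG raises it on some instance with probability tending to one.

The base of the exponential in $p_t$ is also asymptotically exact.

(R2) By (c), no amount of data makes the failure probability vanish while $K$ is bounded. This is why we separate the pool size from the prompt length.

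Other ways of using the scores cannot do much better.

**Proposition 3 (a limit for all score-based rules).** Let $r(X)\equiv r\le1/3$, and compute $\Gamma$ with $b=r$. Suppose that $\zeta:=\min\{1,(1-r)\nu/r-\Gamma\}>0$. Then some instance with the given $V,d,\Psi,\Phi_M,r$ has the following property. Every randomized rule that selects $k$ distinct entries using only the query and its $N$ scores satisfies
$$\mathbb P[\hat\alpha_{\rm rag}<\hat\alpha]\le ne^{-k\zeta^2/18}.$$

For long prompts, pooled retrieval thus succeeds when $\nu<r\Gamma/2$, and every score-based rule can fail when $\nu>r\Gamma/(1-r)$.

We return to Theorem 1 of Kang et al. (2024). It assumes $K=k$, $V<1$, $\mu=\int_{-1}^1\Phi_M-1>0$, attention at least $d^+$ on each positive, $k>2/d^+$, and large $N$. If $\Phi_M(d^+\mu k/2)>\Phi_M(0)$, its lower bound on $\mathbb P[\hat\alpha_{\rm rag}<\hat\alpha]$ tends to $1-25/(16k)$ as $n,N\to\infty$.

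**Proposition 4 (the earlier conditions do not suffice).**

(a) If each positive receives attention at least $d^+$ in some prompt with at least $k/2$ positives, then $k\le2/d^+$.

(b) For every $V\in(0,1)$ and $K=k\ge1$, there is a model with $\mathcal D=\mathcal D_{\rm ext}$, $d^+=1/(k+1)$, $\mu>0$ and $\Phi_M(d^+\mu k/2)>\Phi_M(0)$, for which $\mathbb P[\hat\alpha_{\rm rag}>\hat\alpha]\to1$ as $n,N\to\infty$.

*Remark.* The earlier proof works on the event that at least $k/2$ retrieved examples are positive, which its hypotheses exclude by (a). Part (b) shows that dropping $k>2/d^+$ does not rescue the statement. The gap is in their Proposition 3, where the comparisons of one negative with many positives are treated as independent.

## 6 Guarantees under distribution shifts

### 6.1 Analysis setup

The test distribution $\mathcal Q$ may be any law on $\mathcal V$ with $H(\mathcal D,\mathcal Q)\le\rho\le1$, where $H^2=1-\sum_x\sqrt{\mathcal D(x)\mathcal Q(x)}$. Put $\vartheta=\arccos(1-\rho^2)$. The usual reduction to two-point distributions (compare Cauchois et al., 2024) gives the valid shifted certificate
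$$\hat\alpha(\rho)=\sin^2\big(\min\{\pi/2,\ \arcsin\sqrt{\hat\alpha}+\vartheta\}\big).$$
The certificate in Theorem 2 of Kang et al. is instead a nondecreasing function of a corrected empirical risk $\overline{\hat R_\rho}$. We treat both.

### 6.2 RAG keeps its advantage under distribution shifts

**Theorem 4 (benefit of RAG under shifts).** Assume the setting of Thm. 1 or Thm. 2, with $\underline\Delta>0$.

(a) With probability at least $1-p_t-p_r$, we have $\hat\alpha_{\rm rag}(\rho)<\hat\alpha(\rho)$ for all $\rho$ with $\hat\alpha(\rho)<1$. The same holds with $\overline{\hat R_\rho}$ in place of $\hat\alpha(\rho)$.

(b) Suppose $2\rho^2(2-\rho^2)<\underline\Delta^2$. With probability at least $1-p_r$, the true risks under every $\mathcal Q$ with $H(\mathcal D,\mathcal Q)\le\rho$ satisfy
$$R(\mathcal Q)-R_{\rm rag}(\mathcal Q)\ge2\sin^2\big(\arcsin(\underline\Delta/\sqrt2)-\vartheta\big)>0 .$$

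*Remark.* Theorem 3 of Kang et al. has a failure probability that depends on $\rho$, and it compares only upper bounds. In (a) the shift costs nothing, and (b) compares the risks themselves.

## 7 Evaluation on a worked example

Take ten answers with equal shares, nine of which occur among the queries. Let $V=0.1$ and $d=1$. Let $\Psi=\Phi_M$ put mass $0.7$ at $-1$ and $0.3$ at $0.1$. Choose $N=6\cdot10^6$, $K=N/10$, $k=1$, $n=200$ and $\epsilon=0.02$.

A query with $M=-1$ has $f_\epsilon=0$, so $L=0$. A query with $M=0.1$ has $1-f_\epsilon\ge0.68-1/K-\eta$. Since $b=r$, Prop. 2 gives $\mathbb E\eta\le\nu/r<0.0991$ for every competitor in (3). Hence $G\ge0.1048$ and $\underline\Delta^2\ge0.104$. Thm. 1 yields
$$\mathbb P[\hat\alpha_{\rm rag}\ge\hat\alpha]\le0.896^{200}+2e^{-20}<5\cdot10^{-9}.$$
The earlier failure bound exceeds 1 at $k=1$. With the same parameters but $K=1$, Thm. 3(c) gives an instance with failure probability above $1-e^{-1400}$.

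## 8 Conclusion

In the C-RAG model, the worst-case advantage (3) determines whether retrieval from a large pool must lower the conformal generation risk, and how quickly calibration detects the reduction. It also certifies a radius of distribution shifts under which the true risk is lower. Sampling from a pool gives exponentially small failure probabilities without lengthening the prompt.

# Appendices

## A Limitations

All results concern the 0–1 risk. Thm. 1 and the lower bounds concern the one-layer model. The lower bound in Thm. 3 needs an answer that appears in the knowledge base but not among the queries.

When $k$ is of order $\sqrt K$ or larger, Thms. 1 and 3 place the worst case between $\Delta_\epsilon$ and $\Delta_{-\epsilon}$, up to $2\sqrt{p_r}$, but we do not bound the distance between these two numbers. We determine the order of the exponent in $K$ but not its constant. The constants in Cor. 1 are not optimized. A large pool makes retrieval more expensive, and we report no experiments on language models.

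## B Proof in Sec. 4

**Proof of Prop. 1.** Fix the knowledge base. Let $Z_i$ be the loss without retrieval minus the loss with retrieval on the $i$-th calibration query. The $Z_i$ are i.i.d. and take the values $1,-1,0$ with probabilities $G,L,1-G-L$. Put $\Sigma_n=\sum_{i\le n}Z_i$. By strict monotonicity of the certificate, $\hat\alpha-\hat\alpha_{\rm rag}$ has the sign of $\Sigma_n$.

If $G\le L$, then $\mathbb P[\Sigma_n\le0]\ge1/2$ and both bounds hold. If $G>L=0$, this probability equals $(1-G)^n$ and both bounds hold again.

Let $G>L>0$ and $\omega=\sqrt{L/G}$. Then $\varrho:=\mathbb E\omega^{Z_1}=1-\Delta^2$, and Markov's inequality gives $\mathbb P[\Sigma_n\le0]\le\varrho^n$.

For the lower bound, tilt each $Z_i$ by $\omega^{Z_i}/\varrho$. The tilted law $\tilde{\mathbb P}$ is symmetric. For even $n$, Cauchy–Schwarz gives
$$\mathbb P[\Sigma_n=0]=\varrho^n\,\tilde{\mathbb P}[\Sigma_n=0]=\varrho^n\sum_j\tilde{\mathbb P}[\Sigma_{n/2}=j]^2\ge\frac{\varrho^n}{n+1}.$$
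For odd $n$, it follows that $\mathbb P[\Sigma_n\le0]\ge(1-G)\varrho^{n-1}/n$. Since $L\le1-G$, we have $\varrho\le3\sqrt{1-G}$, and so $1-G\ge\varrho^2/9$. This proves the lower bound for both parities.

The last assertion follows by exchanging $G$ and $L$. ∎

## C Proofs in Sec. 5

### C.1 Proof of Prop. 2

Fix $x$, and abbreviate $\eta=\eta_x$. Assume $\eta\beta>0$, since otherwise $\kappa=0$. Let $s_0$ be the score at the boundary of $B_x$. A positive has score at most $s_0$ with probability at least $\eta$. A negative has score at least $s_0$ with probability at least $\beta$.

Let $\sigma_\pm^2$ be the variances of $s(x,U^\pm)$. Cantelli's inequality gives
$$\mathbb Es(x,U^+)-s_0\le\sigma_+\sqrt{1/\eta-1},\qquad s_0-\mathbb Es(x,U^-)\le\sigma_-\sqrt{1/\beta-1}.$$
Write $\bar S$ and $\sigma^2=\sigma_+^2+\sigma_-^2$ for the mean and variance of $S$ given $X=x$. Since $1/\kappa=1/\eta+1/\beta-1$, adding the two inequalities and applying Cauchy–Schwarz gives $\bar S\le\sigma\sqrt{1/\kappa-1}$. For $a>0$, a second application gives
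$$1\le|1-a\bar S|+a\sigma\sqrt{1/\kappa-1}\le\kappa^{-1/2}\sqrt{(1-a\bar S)^2+a^2\sigma^2}.$$
Hence $\kappa\le\mathbb E[(1-aS)^2\mid X=x]$. Average over $x$ and use (2).

Finally, let $b\le r$ and $\lambda>0$. Then $\lambda\le r\eta$, so $1/\kappa\le r/\lambda+(1-r)/\lambda=1/\lambda$. ∎

### C.2 Three lemmas

**Lemma 1.** If $f\le f'+\xi$ with $\xi\ge0$, then $\Delta(f)\ge\Delta(f')-\sqrt{2\mathbb E\xi}$.

*Proof.* Put $\xi_1=\mathbb E[\xi\mathbf 1_W]$ and $\xi_0=\mathbb E[\xi\mathbf 1_{W^c}]$. Then $G(f')\le G(f)+\xi_1$ and $L(f)\le L(f')+\xi_0$. Use subadditivity of the square root and $\sqrt{\xi_0}+\sqrt{\xi_1}\le\sqrt{2\mathbb E\xi}$. ∎

**Lemma 2.** Let $v=M(x)$. Put $h_x(u)=M(u)$ for positive $u$, and $h_x(u)=1$ for negative $u$. A $(d,\Psi)$-transformer answers $x$ correctly if
$$\varphi(-2v)+\sum_{i=1}^k\varphi(-v-h_x(u_i))>0 .$$

*Proof.* Rescale the weights so that $\max_uw(x,u)=1$. For $c\ne g(x)$, let $D_c(u)=z_{g(x)}(u)-z_c(u)$, so that $D_c(u)\ge-h_x(u)$. By (1), the logit of $g(x)$ minus that of $c$ has the sign of
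$$\sum_{i=0}^kw(x,u_i)\big(D_c(x)+D_c(u_i)\big).\tag{4}$$
The $i$-th term is at least $w(x,u_i)a_i$, where $a_i=-v-h_x(u_i)$. If $u_i$ is positive, its weight lies in $[d,1]$, so the term is at least $\varphi(a_i)$. If $u_i$ is negative, then $a_i\le0$, so the term is at least $a_i=\varphi(a_i)$. Finally, $a_0=-2v$. ∎

**Lemma 3.** Let $b=K/N$, $\epsilon\in(0,1]$ and $p_r=2e^{-K\epsilon^2/12}$. For each $x$, fix a real function on $\mathcal V$. Let $F_x$ be its CDF conditional on $B_x$, and $\hat F_x$ its empirical CDF on the pool of $x$. Call $x$ *bad* if $\|\hat F_x-F_x\|_\infty>\epsilon$. With probability at least $1-p_r$, the bad queries have $\mathcal D$-mass at most $p_r$.

*Proof.* Fix $x$. The number $J$ of entries in $B_x$ is binomial with mean $K$. List these entries in index order, and extend the list by independent draws conditioned on $B_x$. This gives an i.i.d. sequence $Y_1,Y_2,\dots$.

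If $J\le K$, the pool contains $Y_1,\dots,Y_J$. If $J>K$, it is a $K$-subset of them. In both cases it shares at least $K-|J-K|$ entries with $Y_1,\dots,Y_K$. The two empirical CDFs therefore differ by at most $|J-K|/K$.

Split $\epsilon$ as $0.29\epsilon+0.71\epsilon$. The Dvoretzky–Kiefer–Wolfowitz and Chernoff inequalities give
$$\mathbb P[x\text{ is bad}]\le2e^{-2K(0.29\epsilon)^2}+2e^{-K(0.71\epsilon)^2/3}\le4e^{-K\epsilon^2/6}=p_r^2 .$$
Average over $x$ and apply Markov's inequality. ∎

We also use the following consequence of the definition of $m_\eta$. For $u\in[-1,1)$ and real $t$,
$$m_\eta(t)\le u\iff\frac rb\big(\Psi(u)-\eta\big)_+\ge t .\tag{5}$$

### C.3 Proof of Thm. 1

*Proof sketch.* For most queries, the sorted margins in the pool are no worse than those defining $f_\epsilon$. Prop. 2 makes the actual miss rates a competitor in (3).

*Proof.* Apply Lem. 3 to the functions $h_x$ of Lem. 2. The set $B_x$ misses a fraction $\eta_x$ of the positives, so Def. 2(b) gives
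$$F_x(u)\ge\frac{r(x)}b\big(\Psi(u)-\eta_x\big)_+\qquad(-1\le u<1).$$

Suppose $x$ is not bad, and let $h_{(1)}\le\dots\le h_{(K)}$ be the values of $h_x$ on its pool. Put $u=m_{\eta_x}(j/K+\epsilon)$. If $u<1$, then (5) gives $F_x(u)\ge j/K+\epsilon$. Hence $\hat F_x(u)\ge j/K$, that is, $h_{(j)}\le u$. If $u=1$, this inequality is trivial.

The retrieved entries occupy a uniformly random $k$-subset of the sorted positions, and $\varphi$ is increasing. Lem. 2 therefore gives, for every query,
$$f_{\rm rag}(x)\le f_\epsilon(M(x),r(x),\eta_x)+\mathbf 1\{x\text{ is bad}\}.$$
By Prop. 2, $\eta_X$ is a competitor in (3). Lems. 1 and 3 give $\Delta_{\rm rag}\ge\Delta_\epsilon-\sqrt{2p_r}$ with probability at least $1-p_r$. Prop. 1 completes the proof. ∎

### C.4 Proof of Cor. 1

Note that $\chi\le\Gamma\le1$. Set $\epsilon=\chi/8$. The assumption on $k$ gives
$$4/k\le\chi/16,\qquad e^{-k\epsilon^2/2}\le\chi/16,\qquad\sqrt{2p_r}=2e^{-K\chi^2/1536}\le\chi/8 .$$
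Take any competitor $\eta$ in (3), and put $\gamma=\lambda/b$. By Prop. 2, $\mathbb E\gamma\le\nu/b$.

Fix $v,r,\eta$. Let $\psi(t)$, for all $t>0$, be the integrand in the definition of $T(v)$. It is nonincreasing, and its range lies in an interval of length 2. Since $\eta+bt/r=1-b(1-t-\gamma)/r$ and $r\le r_{\max}$,
$$\varphi(-v-m_\eta(t))\ge\psi(t+\gamma)\qquad(t>0).$$
Here both quantiles equal 1 when $t+\gamma>1$. With $\sigma=\gamma+\epsilon+1/K$, it follows that
$$\frac1K\sum_{j=1}^K\varphi\big(-v-m_\eta(j/K+\epsilon)\big)\ge\int_0^1\psi(t+\sigma)\,dt\ge T(v)-2\sigma .$$

Put $\zeta=3\epsilon+4/k\le7\chi/16$ and $A=\{T(M(X))<2\gamma+\zeta\}$. Outside $A$, the average above is at least $\epsilon+2/k$. Since $\varphi(-2v)\ge-2$, the event defining $f_\epsilon$ requires the average over $I$ to be at most $2/k$. Hoeffding's inequality gives $f_\epsilon\le\chi/16$ outside $A$.

Next, $\mathbb E[T(M(X))_+\mathbf 1_A]\le2\nu/b+\zeta$. As $T$ is nonincreasing,
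$$0<\chi-\zeta\le\mathbb E\big[T(M(X))_+(\mathbf 1_W-\mathbf 1_A)\big]\le T(0)_+\big(\mathbb P[W]-\mathbb P[A]\big).$$
Because $T(0)\le1$, we obtain $\mathbb P[W]-\mathbb P[A]\ge9\chi/16$. Thus
$$G(f_\epsilon)-L(f_\epsilon)=\mathbb P[W]-\mathbb Ef_\epsilon\ge\chi/2.$$
Since $\sqrt G+\sqrt L\le\sqrt2$, this gives $\Delta_\epsilon\ge\chi/\sqrt8$. Therefore $\underline\Delta\ge(1/\sqrt8-1/8)\chi\ge\chi/\sqrt{20}$. Apply Thm. 1. ∎

### C.5 Proof of Thm. 2

Use population pools of mass $b=r_{\min}$, and let $\lambda_x$ be the mass of negatives in $B_x$. By Prop. 2, the queries with $\lambda_x>\nu/\tau$ have mass at most $\tau$.

Fix any other query $x$. Except with probability $e^{-r_{\min}N/8}$, at least $k$ entries lie in $B_x$, and then all retrieved entries do. The probability that $B_x$ contains at least $\ell$ negative entries is at most $\binom N\ell\lambda_x^\ell\le(\nu N/\tau)^\ell/\ell!$. So $x$ retrieves at least $\ell$ negatives with probability at most $\tau p_r$.

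By Markov's inequality, with probability at least $1-p_r$, the queries of this second kind that retrieve at least $\ell$ negatives have mass at most $\tau$. On that event,
$$f_{\rm rag}(X)\le\mathbf 1\{M(X)\ge t\}+\xi\quad\text{with }\xi\ge0,\ \mathbb E\xi\le2\tau.$$
Since $\Delta(\mathbf 1\{M(X)\ge t\})=\sqrt{G_0}$, Lem. 1 and Prop. 1 complete the proof. ∎

### C.6 Proof of Thm. 3

*Proof sketch.* We build scores that nearly attain equality in Prop. 2, and a transformer that attains equality in Lem. 2.

**(a)** Choose a competitor $\eta$ in (3) with
$$\mathbb E\kappa<\nu,\qquad\Delta(f_{-\epsilon})<\Delta_{-\epsilon}+(2-\sqrt2)\sqrt{p_r}.$$
To make the budget strict, start from a near-minimizer and replace it, with small probability, by $(1-b/r(X))_+$. This value is admissible and has cost zero. By Lem. 1, the objective changes arbitrarily little.

*Tokens.* Query tokens are the triples $x=(y,v,\eta)$, distributed as $(g(X),M(X),\eta)$. Knowledge-base tokens are pairs $(c,t)$, where the answer $c$ has probability $r_c$ and $t$ is uniform on $(0,1]$. The negative margin of $(c,t)$ is $\Psi^{-1}(t)$ for $c\ne0$, and $-1$ for $c=0$. So Def. 2(b) holds. Only finitely many thresholds in $t$ will be used, and merging the intervals between them makes the vocabulary finite.

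A token with answer $c$ and negative margin $M$ has logit $(1-M)/2$ at $c$, and $(1+M)/2$ at every other answer.

*Scores.* For $x=(y,v,\eta)$, define $\lambda,\beta,\kappa$ from $\eta$ and $r_y$. Since $\lambda\le b\le r_0$, the set
$$A_x=\{(y,t):t>\eta\}\cup\{(0,t):t\le\lambda/r_0\}$$
has mass $b$. Let $(a_+,a_-)=(\beta,\eta)/(\eta+\beta-\eta\beta)$, or $(1,0)$ if $\eta=\beta=0$. Put
$$s(x,u)=a_+\mathbf 1\{u\text{ positive},\,u\in A_x\}-a_-\mathbf 1\{u\text{ negative},\,u\notin A_x\}+\theta\,\mathbf 1\{u\in A_x\}.$$

At $\theta=0$, given $x$, we have $S=a_+I_++a_-I_-$. Here $I_+$ and $I_-$ are independent Bernoulli variables with means $1-\eta$ and $1-\beta$. So $S$ has conditional mean $1-\kappa$ and conditional variance $\kappa(1-\kappa)$. Hence $\mathbb E(1-S)^2=\mathbb E\kappa<\nu$.

Fix $\theta>0$ small enough that (2) still holds. Scores are positive on $A_x$ and nonpositive elsewhere, so $A_x$ is the population pool.

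*Attention.* Put $\tilde h_x(u)=z_0(u)-z_y(u)\in[-1,1]$. Let $w(x,u)=d$ if $-v-\tilde h_x(u)>0$, and $w(x,u)=1$ otherwise. Then Def. 2(a) holds. For $c=0$, expression (4) equals
$$\varphi(-2v)+\sum_{i=1}^k\varphi(-v-\tilde h_x(u_i)).\tag{6}$$
RAG errs whenever (6) is nonpositive.

*Analysis.* The function $\tilde h_x$ equals $M$ on positives and 1 on tokens with answer 0. Its CDF conditional on $A_x$ is therefore exactly $(r_y/b)(\Psi(u)-\eta)_+$ for $-1\le u<1$.

Apply Lem. 3 to $\tilde h_x$. Let $x$ be a query that is not bad, with sorted pool values $h_{(j)}$. If $h_{(j)}<1$, then $F_x(h_{(j)})\ge j/K-\epsilon$, so (5) gives $h_{(j)}\ge m_\eta(j/K-\epsilon)$. If $h_{(j)}=1$, this inequality is trivial. Consequently, for every query,
$$f_{-\epsilon}(v,r_y,\eta)\le f_{\rm rag}(x)+\mathbf 1\{x\text{ is bad}\}.$$
By Lems. 1 and 3, with probability at least $1-p_r$ we have $\Delta_{\rm rag}\le\Delta(f_{-\epsilon})+\sqrt{2p_r}$, and hence $\Delta_{\rm rag}\le\overline\Delta$. Both probability bounds now follow from Prop. 1.

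**(b)** The lists $(m_\eta(j/K))_{j=1}^K$ and $(m_\eta(j/K\pm\epsilon))_{j=1}^K$ can be matched so that they differ in at most $K\epsilon$ positions. A uniform $k$-subset meets those positions with probability at most $k\epsilon$. Thus $|f_{\pm\epsilon}-f_0|\le k\epsilon$ pointwise. Apply Lem. 1 in both directions and take infima.

**(c)** Keep the tokens and the transformer of (a). Call $(0,t)$ a hub if $t\le\nu/4$. Give score 2 to hubs, 1 to positives, and 0 to all other tokens. Then $S=\pm1$. Since $r_0\le1-r(X)$, we have $\mathbb P[S=-1]\le\nu/4$, so (2) holds with $a=1$.

If the knowledge base contains at least $K$ hubs, every pool consists of hubs. Then (6) is negative for all $v\ge0$. No error is repaired, so $\hat\alpha_{\rm rag}\ge\hat\alpha$. The number of hubs is ${\rm Bin}(N,\nu r_0/4)$, and the first $K$ entries are all hubs with probability $(\nu r_0/4)^K$. ∎

### C.7 Proof of Prop. 3

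Use two answers, with $r_1=r$ and $r_0=1-r$. Let every query have answer 1 and a negative margin with CDF $\Phi_M$. Take knowledge-base tokens, logits and attention as in App. C.6.

For a query with negative margin $v\ge0$, put $\lambda=r(T(v)_++\zeta)$, so that $\lambda\le2r\le1-r$. For $v<0$, put $\lambda=0$. Give score 1 to all positives and to a set of negatives of mass $\lambda$. Give score 0 to the rest. Then
$$\mathbb E(1-S)^2=\frac{\mathbb E\lambda}{1-r}\le\frac{r(\Gamma+\zeta)}{1-r}\le\nu .$$

Fix a query with $v\ge0$, and condition on its $N$ scores and on the randomness of the rule. The selected indices are now fixed, and the entries remain independent. An entry with score 0 contributes $-1-v\le-1$ to (6). An entry with score 1 contributes, in expectation,
$$\frac{rT(v)-\lambda(1+v)}{r+\lambda}\le-\frac\zeta3 .$$
Also $\varphi(-2v)\le0$. By Hoeffding's inequality, the query is repaired with probability at most $e^{-k\zeta^2/18}$. The event $\hat\alpha_{\rm rag}<\hat\alpha$ requires at least one repair among the $n$ calibration queries, so a union bound finishes the proof. ∎

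### C.8 Proof of Prop. 4

**(a)** Attention weights sum to one, so $kd^+/2\le1$.

**(b)** Take two equally likely answers and $\mathcal D=\mathcal D_{\rm ext}$. Each answer has three tokens.

| Type | Conditional probability | $M$ |
|---|---|---|
| 1 | $1/2$ | $-1/4$ |
| 2 | $1/2-\nu/4$ | $1/100$ |
| 3 | $\nu/4$ | $-1$ |

Use the logit formula of App. C.6 and $w\equiv1$, so that $d^+=1/(k+1)$. Then $\mu=-\mathbb EM(X)\ge0.12$, and so $d^+\mu k/2\ge0.03$. Hence $\Phi_M(d^+\mu k/2)>\Phi_M(0)$.

Give score 1 to positives, 2 to negatives of type 3, and 0 to other negatives. Then $\mathbb E(1-S)^2=\nu$, so (2) holds.

Suppose the knowledge base contains at least $k$ entries of type 3 for each answer. Then only negatives of type 3 are retrieved, and (4) equals $-2v-k(1+v)$, where $v=M(x)$. This is negative for queries of types 1 and 2. So RAG repairs nothing and spoils every query of type 1. Therefore
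$$\mathbb P[\hat\alpha_{\rm rag}>\hat\alpha]\ge1-2^{-n}-2\,\mathbb P[{\rm Bin}(N,\nu/8)<k]\longrightarrow1 .\qquad∎$$

## D Proofs in Sec. 6

Map each probability vector $p$ to the unit vector $\sqrt p$. The condition $H(\mathcal D,\mathcal Q)\le\rho$ says that the angle between $\sqrt{\mathcal D}$ and $\sqrt{\mathcal Q}$ is at most $\vartheta$. By Cauchy–Schwarz, applying the same Markov kernel to both laws cannot increase this angle.

For the kernel that outputs the loss, we get $\arcsin\sqrt{R(\mathcal Q)}\le\arcsin\sqrt{R(\mathcal D)}+\vartheta$. This proves that $\hat\alpha(\rho)$ is a valid certificate.

**Proof of Thm. 4. (a)** Work on the event that RAG makes fewer calibration errors, which has probability at least $1-p_t-p_r$. The map $\hat\alpha\mapsto\hat\alpha(\rho)$ is strictly increasing until it reaches 1. This proves the first assertion.

For 0–1 losses with empirical risk $p$, the sample variance is $np(1-p)/(n-1)$. The statistic of Kang et al. then has the form
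$$\overline{\hat R_\rho}=p+\rho^2(2-\rho^2)(1-p)+c_1\sqrt{p(1-p)}+c_2,$$
where $c_1,c_2\ge0$ depend only on $n,\delta,\rho$. This function of $p$ is concave and is at least 1 at $p=1$. If its value at $p$ is below 1, concavity forces a strictly smaller value at every $p'<p$. This proves the second assertion.

**(b)** Fix a knowledge base with $\Delta_{\rm rag}\ge\underline\Delta$. Apply the kernel that reports whether the answer to a query is repaired, spoiled, or neither. Under $\mathcal D$ this gives the unit vector
$$\mathbf a=(\sqrt G,\sqrt L,\sqrt{1-G-L}).$$
Let $\mathbf a'$, with parameters $G'$ and $L'$, be the corresponding vector under $\mathcal Q$. Put $\mathbf e=(1,-1,0)/\sqrt2$.

We have $\langle\mathbf a,\mathbf e\rangle\ge\underline\Delta/\sqrt2$, and the angle between $\mathbf a$ and $\mathbf a'$ is at most $\vartheta$. The triangle inequality on the sphere gives
$$\sqrt{G'}-\sqrt{L'}=\sqrt2\,\langle\mathbf a',\mathbf e\rangle\ge\sqrt2\,\sin\big(\arcsin(\underline\Delta/\sqrt2)-\vartheta\big).$$
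The right side is positive because $\sin^2\vartheta=\rho^2(2-\rho^2)<\underline\Delta^2/2$. Finally,
$$R(\mathcal Q)-R_{\rm rag}(\mathcal Q)=G'-L'\ge\big(\sqrt{G'}-\sqrt{L'}\big)^2 .\qquad∎$$
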